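# Robustness limits of collective multigrid for PDE-constrained optimization with rough uncertain inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collective multigrid for optimal control under uncertainty has been observed to converge independently of the regularization parameter $\nu$. We ask how small $\nu$ may be when the random diffusion coefficient is rough. For $C^{0,s}$ coefficients and coarsest mesh size $H$, we show that the critical value is
$$\nu_*=H^{\min\{8s,\,2+2s\}}.$$
If $\nu\gg\nu_*$, the V-cycle essentially inherits the contraction number of scalar multigrid, for any number of samples and levels. If $\nu\ll\nu_*$ and $s<1$, two samples can make it diverge. For the one-dimensional two-level method we determine the worst-case spectral radius, up to constants, for every $\nu>0$. For $s<1/3$ the threshold is also sharp in two and three dimensions, with any number of levels. In particular, for bounded coefficients of arbitrarily small contrast and a fixed small $\nu$, no refinement of the coarsest mesh guarantees convergence. This blow-up does not occur with a single sample. With coarse spaces adapted to the samples, the two-level method converges for $\nu\gg H^4$ without any smoothness.

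**Keywords:** multigrid, optimization under uncertainty, rough coefficients

**MSC Classification:** 65N55, 65F10, 65K10, 49J55

## 1 Introduction

This work concerns the multigrid solution of the saddle-point system
$$y_j+A_jp_j=y_d,\qquad \nu u-\sum_{k=1}^N\zeta_kp_k=0,\qquad A_jy_j-u=f,\qquad j=1,\dots,N. \tag{1}$$
Each $A_j$ discretizes $-\operatorname{div}(\kappa_j\nabla\,\cdot)$ for one sample $\kappa_j$ of a random coefficient, and the $\zeta_j$ are quadrature weights. The system characterizes the deterministic control $u$ that minimizes $\frac12\sum_j\zeta_j\|y_j-y_d\|^2+\frac\nu2\|u\|^2$ subject to the $N$ state equations.

Ciaramella, Nobile and Vanzan [1] solve (1) by a V-cycle whose smoother updates together all the unknowns at a mesh node. They compute the two-level spectrum in one dimension for samples that are constant in space, and find no deterioration as $\nu\to0$. Their experiments with smooth log-normal fields behave in the same way. This is an advantage over block preconditioners, which need an additional coupled solve to become robust in $\nu$ [2]. Collective smoothers were used earlier for stochastic Galerkin discretizations in [3].

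For deterministic problems, convergence independent of $\nu$ is proved in [4, 5], and smoothing factors are computed in [6]. For some other multigrid methods, conditions that tie $\nu$ to the mesh size are known; see [7] and the reduced-space methods of [8, 9]. We know of no such limitation for the algorithm of [1].

Random coefficients, however, are often only Hölder continuous, or merely bounded. We therefore ask: *for a given roughness of the samples, how small can $\nu$ be before collective multigrid fails?* Suppose that the samples vary by $O(\varepsilon)$ over one cell of the coarsest mesh, which has size $H$. The answer is governed by
$$\Lambda:=\frac{\varepsilon^2}{\omega}+\frac{\varepsilon^2H^2}{\omega^4},\qquad \omega:=(\nu+H^4)^{1/4}. \tag{2}$$
We prove that the spectral radius of the iteration exceeds the contraction number of scalar multigrid by at most $C(\sqrt\Lambda+\Lambda)$ (Theorem 6). We then show that each term of $\Lambda$ is attained with two samples (Theorem 11). For $\varepsilon=H^s$, the first term determines the threshold when $s<1/3$ and the second when $s>1/3$ (Corollary 12).

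The mechanism is the following. An oscillating control can interact with an oscillating coefficient and produce a smooth error in the state. With one sample, the coarse solver removes this error by a smooth control. With two samples the smooth errors can have opposite signs, and no smooth deterministic control removes both.

Our upper bound treats the V-cycle as a perturbation of a scalar one. This idea goes back to [10] and was applied to optimality systems in [11]; the new point is the sharp joint dependence on $\nu$, $H$ and $\varepsilon$. The lower bounds are related to the observation of [12] that spectral equivalence does not survive squaring. They are worst-case results, with coefficients chosen according to $H$ and $\nu$, and they do not contradict the theorems or experiments of [1].

Section 2 fixes the setting, and Section 3 recalls the algorithm and proves the upper bound. Sections 4 and 5 construct the two divergent examples. Section 6 derives the threshold, and Section 7 concludes.

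## 2 A linear-quadratic control problem with rough coefficients

Let $\mathcal D\subset\mathbb R^d$, $d\le3$, be a bounded convex polytope, and let $\mathcal T_0$ be a simplicial mesh of maximal diameter $H\le1$. Uniform midpoint refinement gives meshes $\mathcal T_1,\dots,\mathcal T_L$, $L\ge1$, which we assume shape regular and quasi-uniform. We set $h_\ell=2^{-\ell}H$ and $h=h_L$. Let $V_\ell\subset H_0^1(\mathcal D)$ be the piecewise linear finite element spaces, $V_h=V_L$, and $Q_\ell$ the $L^2$ projection onto $V_\ell$.

The weights $\zeta_j$ are positive and sum to one. We set $a_j(v,w)=\int_{\mathcal D}\kappa_j\nabla v\cdot\nabla w$ and define $A_j:V_h\to V_h$ by $(A_jv,w)=a_j(v,w)$.

**Assumption 1.** The $\kappa_j$ are measurable, $0<\kappa_{\min}\le\kappa_j\le\kappa_{\max}$ on $\overline{\mathcal D}$, and for some $\varepsilon\in[H,1]$,
$$|\kappa_j(x)-\kappa_j(x')|\le\kappa_{\max}\,\varepsilon\qquad\text{whenever }|x-x'|\le H.$$

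The choice $\varepsilon=1$ is always admissible, and $\varepsilon=H^s$ corresponds to $C^{0,s}$ samples. Constants, including those hidden in $\lesssim$, $\simeq$ and $O(\cdot)$, may depend on $\mathcal D$, the mesh regularity, $\kappa_{\min}$, $\kappa_{\max}$ and the smoothing parameters $\theta,n_1,n_2$ below. They never depend on $\nu,\varepsilon,H,L,N$ or the weights.

On $V_h^N$ we use the inner products $(v,w)=\sum_j\zeta_j(v_j,w_j)$ and $(v,w)_A=(Av,w)$. Operators without the index $j$ act sample by sample. We identify $u\in V_h$ with $(u,\dots,u)$, so that $\widehat{\mathbb E}v=\sum_j\zeta_jv_j$ is an orthogonal projection. The operator of (1) is
$$S(y,u,p)=(y+Ap,\ \nu u-\widehat{\mathbb E}p,\ Ay-u).$$
It is self-adjoint and invertible on $\mathbb X_L$, where $\mathbb X_\ell=V_\ell^N\times V_\ell\times V_\ell^N$.

Let $\Pi_j$ be the $a_j$-orthogonal projection onto $V_0$, and set
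$$K=\Pi A^{-1},\qquad R=(I-\Pi)A^{-1},\qquad F=\operatorname{range}(I-\Pi)\subset V_h^N.$$
The coarse solution operator $K$ is self-adjoint and positive semidefinite, and $K=KQ_0$. We equip $F$ with $(\cdot,\cdot)_A$. Then $R$ is the adjoint of the inclusion of $F$ into $V_h^N$:
$$(\varphi,f)=(\varphi,Rf)_A\qquad\forall\varphi\in F. \tag{3}$$
If $v\in H^1_0(\mathcal D)$ and $-\operatorname{div}(\kappa_j\nabla v)=g\in L^2(\mathcal D)$, Galerkin orthogonality gives
$$\|R_jQ_Lg\|_{A_j}\lesssim\inf_{v_H\in V_0}\|\nabla(v-v_H)\|. \tag{4}$$

**Lemma 2 (Approximation property).** *For $f\in V_h^N$ and $\varphi\in F$,*
$$\|Rf\|_A^2\lesssim\varepsilon^2(Kf,f)+H^2\|f\|^2, \tag{5}$$
$$\|Rf\|_A\lesssim\varepsilon\|f\|,\qquad\|\varphi\|\lesssim\varepsilon\|\varphi\|_A. \tag{6}$$

*Proof.* It suffices to consider one sample. The nodal interpolant $\tilde\kappa$ of $\kappa_j$ on $\mathcal T_0$ has values in $[\kappa_{\min},\kappa_{\max}]$ and satisfies $|\kappa_j-\tilde\kappa|\lesssim\varepsilon$ and $|\nabla\tilde\kappa|\lesssim\varepsilon/H$. Let $v$ and $\tilde v$ solve the Dirichlet problems with right-hand side $f$ and coefficients $\kappa_j$ and $\tilde\kappa$. Then $\|\nabla(v-\tilde v)\|\lesssim\varepsilon\|f\|_{H^{-1}}$.

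Since $-\Delta\tilde v=(f+\nabla\tilde\kappa\cdot\nabla\tilde v)/\tilde\kappa$ and $\mathcal D$ is convex, $|\tilde v|_{H^2}\lesssim\|f\|+(\varepsilon/H)\|f\|_{H^{-1}}$. Hence (4) gives
$$\|R_jf\|_{A_j}\lesssim\varepsilon\|f\|_{H^{-1}}+H\|f\|.$$
For $w\in H_0^1(\mathcal D)$ with Scott–Zhang interpolant $I_0w\in V_0$,
$$(f,w)=a_j(K_jf,I_0w)+(f,w-I_0w)\lesssim\big((K_jf,f)^{1/2}+H\|f\|\big)\|\nabla w\|.$$
This bounds $\|f\|_{H^{-1}}$ and proves (5). The bounds (6) follow from $\|K\|\lesssim1$, $H\le\varepsilon$ and (3). ∎

## 3 Collective multigrid scheme

We write the algorithm of [1] in operator form. With the nodal basis $\{\phi_i\}$ of $V_\ell$ and nodal values $v_i$, define operators on $V_\ell$ by
$$(D_{j,\ell}v,w)=\sum_ia_j(\phi_i,\phi_i)v_iw_i,\qquad(M_\ell v,w)=\sum_i\|\phi_i\|^2v_iw_i.$$
The nodal block diagonal of the Galerkin system on level $\ell$ is
$$\widetilde S_\ell(y,u,p)=\big(M_\ell y+D_\ell p,\ M_\ell(\nu u-\widehat{\mathbb E}p),\ D_\ell y-M_\ell u\big).$$
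A collective Jacobi step has error operator $G_\ell=I-\theta\widetilde S_\ell^{-1}Q_\ell S$. The coarsest solve has error operator $I-P_0$, where $P_0=S_0^{-1}Q_0S$ and $S_0=Q_0S|_{\mathbb X_0}$. With $n_1$ pre- and $n_2$ post-smoothing steps, $n:=n_1+n_2\ge1$, the V-cycle has error operator
$$T=G_L^{n_2}\cdots G_1^{n_2}(I-P_0)G_1^{n_1}\cdots G_L^{n_1}.$$
We take $0<\theta<2/(d+1)$. This includes the value $\theta=1/2$ used in the two-dimensional experiments of [1].

We compare $T$ with scalar multigrid. By the Cauchy–Schwarz inequality on each element, $a_j(v,v)\le(d+1)(D_{j,\ell}v,v)$ on $V_\ell$. Thus $J_\ell=I-\theta D_\ell^{-1}Q_\ell A$ is self-adjoint and nonexpansive for $(\cdot,\cdot)_A$. Set
$$X=J_1^{n_1}\cdots J_L^{n_1}J_L^{n_2}\cdots J_1^{n_2}.$$
Define $X_M$ and $\mathcal G$ by the same product, with $J_\ell$ replaced by $I-\theta M_\ell^{-1}Q_\ell$ and by $G_\ell$, respectively. The scalar contraction number
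$$\rho_0=\max\big\{\|(I-\Pi)X(I-\Pi)\|_A,\ \|X_M\|\big\}<1$$
does not depend on $\nu$.

We use the classical fact that $1-\rho_0\gtrsim1$ if $L=1$, or if $|\nabla\kappa_j|\lesssim1/H$ [13, 14]. In the latter case, the strengthened Cauchy–Schwarz inequality required by that theory holds with uniform constants, by elementwise integration by parts. The fact also holds for $C^{0,s}$ samples with fixed $s>0$, with a constant depending on $s$ and the Hölder norm [14].

### 3.1 Convergence analysis

Throughout this subsection we assume
$$\nu+h^4\ge H^4/16. \tag{7}$$
This is automatic for $L=1$, and it implies $\nu+h_\ell^4\simeq\omega^4$ on every level. We abbreviate
$$\gamma=\frac{H^2}{\omega^2},\qquad\mu=\frac{\varepsilon H}{\omega^2},\qquad\chi=\frac{\varepsilon^2}{\omega}+\mu+\mu^2,\qquad\alpha=\frac\chi\varepsilon.$$
Then $\gamma\le\min\{1,\mu\}$, $\Lambda=\varepsilon^2/\omega+\mu^2$ and $\chi\le\sqrt\Lambda+\Lambda$. On $V_h^N\times V_h^N$ we use the norm
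$$|\!|\!|(\xi,\eta)|\!|\!|=\varepsilon\|\xi\|_A+\alpha\|\eta\|_A.$$
To $\mathbf x=(y,u,p)$ we associate
$$r_u(\mathbf x)=\nu u-\widehat{\mathbb E}p,\qquad\xi=y-A^{-1}u,\qquad\eta=p+A^{-1}y,$$
so that $S\mathbf x=(A\eta,r_u(\mathbf x),A\xi)$. The pair $(\xi,\eta)$ therefore identifies $\mathcal N:=\ker r_u\cap\ker P_0$ with $F\times F$.

**Lemma 3 (Elimination of the control equation).** *The operators $G_\ell$ and $I-P_0$ leave $\ker r_u$ invariant. The operator $\widehat T=(I-P_0)\mathcal G|_{\mathcal N}$ satisfies*
$$\rho(\widehat T)\le\rho(T)\le\max\{\rho(\widehat T),\rho_0\}.$$

*Proof.* The second rows of $\widetilde S_\ell$ and $S_0$ give
$$r_u(G_\ell\mathbf x)=(I-\theta M_\ell^{-1}Q_\ell)r_u(\mathbf x),\qquad r_u((I-P_0)\mathbf x)=(I-Q_0)r_u(\mathbf x).$$
Hence $\ker r_u$ is invariant. A cyclic permutation of the factors of $T$ preserves its nonzero eigenvalues. On the quotient by $\ker r_u$ it gives $(I-Q_0)X_M$. On $\ker r_u$ it gives $(I-P_0)\mathcal G$, whose range lies in $\mathcal N$. ∎

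**Lemma 4 (Coarse correction).** *Let $\mathbf e=(e_y,e_u,e_p)\in\mathbb X_L$ and $(y,u,p)=(I-P_0)\mathbf e$. Then*
$$\|y\|\lesssim|\!|\!|(e_y,e_p)|\!|\!|,\qquad\|Ru\|_A\lesssim\alpha|\!|\!|(e_y,e_p)|\!|\!|+H\|e_u\|.$$

*Proof.* Put $\hat y=(I-\Pi)e_y$, $\hat p=(I-\Pi)e_p$ and $u_0=Q_0u$. The identity $Q_0S(y,u,p)=0$ reads
$$y=\hat y+Ku_0,\qquad p=\hat p-Ky,\qquad\nu u_0=Q_0\widehat{\mathbb E}p. \tag{8}$$
Testing the last equation with $u_0$ and using (3), we get
$$Z^2:=\nu\|u_0\|^2+\|Ku_0\|^2=(\hat p,Ru_0)_A-(\hat y,Ku_0).$$
The inverse inequality gives $H^2\|u_0\|\lesssim\|Ku_0\|$, so $\|u_0\|\lesssim Z/\omega^2$. By (5),
$$\|Ru_0\|_A\lesssim(\varepsilon/\omega+H/\omega^2)Z\le\alpha Z.$$
Together with (6), this yields $Z\lesssim\alpha\|\hat p\|_A+\varepsilon\|\hat y\|_A$. The first claim now follows from $\|y\|\le\|\hat y\|+Z$. For the second, $u-u_0=(I-Q_0)e_u$ is annihilated by $K$, so (5) gives $\|R(u-u_0)\|_A\lesssim H\|e_u\|$. ∎

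**Lemma 5 (Collective and scalar smoothing).** *Let $\mathbf x\in\ker r_u$ and $\mathbf e=\mathcal G\mathbf x-\mathbf x$. Then*
$$e_y=(X-I)\xi+\varrho_y,\qquad e_p=(X-I)\eta+\varrho_p,$$
*where*
$$|\!|\!|(\varrho_y,\varrho_p)|\!|\!|+\varepsilon H\|e_u\|\lesssim\tau\,|\!|\!|(\xi,\eta)|\!|\!|,\qquad\tau:=\gamma+\frac{H^2}{\omega}+\frac{\mu^2}{\chi}\le3\min\{1,\chi\}.$$

*Proof.* Let $(y^k,u^k,p^k)$ be the iterate after $k$ factors of $\mathcal G$ have been applied to $\mathbf x=(y,u,p)$. We freeze the right-hand sides by setting $\xi_k=y^k-A^{-1}u$ and $\eta_k=p^k+A^{-1}y$, and we define
$$m_k=\omega^2\|\xi_k\|_A+\|\eta_k\|_A,\qquad q_k=\frac{\omega^2}{H}\big(\omega^2\|u^k-u\|+\|y^k-y\|\big).$$
Suppose the next step is on level $\ell$ and subtracts $\theta(c_y,c_u,c_p)$. The operator $B=D_\ell^{-1}M_\ell$ multiplies nodal values by numbers $\simeq h_\ell^2$. With
$$b_y=D_\ell^{-1}Q_\ell\big(A\xi_k-(u^k-u)\big),\qquad b_p=D_\ell^{-1}Q_\ell\big(A\eta_k+(y^k-y)\big),$$
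the nodal systems give
$$c_y=b_y+Bc_u,\qquad c_p=b_p-Bc_y,\qquad(\nu+\widehat{\mathbb E}B^2)c_u=\widehat{\mathbb E}(b_p-Bb_y).$$
The inverse inequality implies $\|D_\ell^{-1}Q_\ell Av\|\lesssim h_\ell\|v\|_A$. Hence $\omega^2\|b_y\|+\|b_p\|\lesssim h_\ell(m_k+q_k)$. Since $\nu+h_\ell^4\simeq\omega^4$, it follows that
$$\omega^2\|c_u\|+\|c_y\|\lesssim\omega^{-2}h_\ell(m_k+q_k). \tag{9}$$
In particular, $q_{k+1}\le q_k+C2^{-\ell}(m_k+q_k)$. Moreover,
$$\xi_{k+1}-J_\ell\xi_k=\theta D_\ell^{-1}Q_\ell(u^k-u)-\theta Bc_u,$$
$$\eta_{k+1}-J_\ell\eta_k=-\theta D_\ell^{-1}Q_\ell(y^k-y)+\theta Bc_y.$$
Both $D_\ell^{-1}Q_\ell$ and $B$ have norm $O(h_\ell)$ from $\|\cdot\|$ to $\|\cdot\|_A$. By (9),
$$\omega^2\|\xi_{k+1}-J_\ell\xi_k\|_A+\|\eta_{k+1}-J_\ell\eta_k\|_A\lesssim2^{-\ell}\gamma(m_k+q_k). \tag{10}$$
As $J_\ell$ is nonexpansive, $m_{k+1}+q_{k+1}\le(1+C2^{-\ell})(m_k+q_k)$. The sum of $2^{-\ell}$ over all steps is at most $n$, and $q_0=0$. Therefore $m_k+q_k\lesssim m_0$ for all $k$. Summing (10) and using the last $q_k$ gives
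$$\omega^2\big(\|\varrho_y\|_A+H\|e_u\|\big)+\|\varrho_p\|_A\lesssim\gamma\big(\omega^2\|\xi\|_A+\|\eta\|_A\big).$$
This is the claimed estimate, with the factor $\gamma+\alpha H^2/\varepsilon+\varepsilon H^2/(\alpha\omega^4)$ in place of $\tau$. Its last term equals $\mu^2/\chi$, and $\alpha H^2/\varepsilon\le H^2/\omega+2\gamma$. Finally, each term of $\tau$ is at most $\min\{1,\chi\}$, because $H\le\varepsilon\le1$ and $H\le\omega$. ∎

**Theorem 6 (Upper bound for the V-cycle).** *Under Assumption 1 and (7),*
$$\rho(T)\le\rho_0+C\big(\sqrt\Lambda+\Lambda\big).$$

*Proof.* Let $\mathbf x\in\mathcal N$, $\mathbf e=\mathcal G\mathbf x-\mathbf x$ and $\mathbf z=(z_y,z_u,z_p)=(I-P_0)\mathbf e$. Then $\widehat T\mathbf x=\mathbf x+\mathbf z$ and $\mathbf z\in\mathcal N$. The coordinates of $\mathbf z$ lie in $F$, so applying $I-\Pi$ does not change them. They are thus $(I-\Pi)e_y-Rz_u$ and $(I-\Pi)e_p+Rz_y$. Consequently $\widehat T\mathbf x$ has coordinates
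$$\xi'=(I-\Pi)(X\xi+\varrho_y)-Rz_u,\qquad\eta'=(I-\Pi)(X\eta+\varrho_p)+Rz_y. \tag{11}$$
Lemma 5 and $\tau\lesssim1$ give $|\!|\!|(e_y,e_p)|\!|\!|\lesssim|\!|\!|(\xi,\eta)|\!|\!|$. By Lemmas 4 and 5 and by (6),
$$|\!|\!|(Rz_u,Rz_y)|\!|\!|\lesssim(\varepsilon\alpha+\tau)|\!|\!|(\xi,\eta)|\!|\!|.$$
Since $\varepsilon\alpha=\chi$ and $\tau\lesssim\chi$, we obtain $|\!|\!|\widehat T|\!|\!|\le\rho_0+C\chi$. Lemma 3 completes the proof. ∎

Roughness enters this proof only through Lemma 2, which suggests changing the coarse space. Take $L=1$ and eliminate $u$ on the fine mesh. For $y_j$ and $p_j$, use the coarse space $A_j^{-1}V_0$, which has the dimension of $V_0$. Spaces of this type underlie the multiscale methods of [15, 16]. Their bases are global, and we do not study their localization.

**Corollary 7 (Coarse spaces adapted to the samples).** *For all measurable samples with values in $[\kappa_{\min},\kappa_{\max}]$ and all $H^4\le\nu\le1$, this two-level method has spectral radius at most $1-c+CH^2/\sqrt\nu$, with $c>0$.*

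*Proof.* Eliminating $u$ amounts to taking $V_h$ as the coarse control space and working on $\ker r_u$. Define $\Pi$, $K$, $R$ and $F$ with the new coarse spaces. Then $F=\ker Q_0$, so $\|\varphi\|\lesssim H\|\varphi\|_A$ on $F$. By (3), Lemma 2 holds with $\varepsilon=H$.

Lemma 4 holds with $u_0=u$ and without $Q_0$ in (8), the assumption $\nu\ge H^4$ replacing the inverse inequality. Lemma 5 and the proof of Theorem 6 are unchanged, and now $\chi\lesssim H^2/\sqrt\nu$.

It remains to bound $X$ on $F$. For $\varphi\in F$ we have $\|\varphi\|_A^2=(A\varphi,\varphi)\lesssim H\|A\varphi\|\|\varphi\|_A$. Therefore
$$\|X\varphi\|_A^2\le\|\varphi\|_A^2-\theta\big(2-\theta(d+1)\big)(D_1^{-1}A\varphi,A\varphi)\le(1-c)^2\|\varphi\|_A^2.\qquad∎$$

**Remark 1 (The deterministic case).** Let $N=L=1$. In the variable $y+\mathrm i\nu^{-1/2}p$, the restriction of $T$ to $\ker r_u$ is the two-level Jacobi method for the form $a_1(v,w)+\mathrm i\nu^{-1/2}(v,w)$. This form is uniformly continuous and coercive in modulus for the norm $(\|v\|_A^2+\nu^{-1/2}\|v\|^2)^{1/2}$. The same holds for its diagonal in the corresponding, stronger, diagonal norm. Hence $\rho(T)\lesssim1$ for all $\nu$ and $\varepsilon$. The growth proved below requires at least two samples.

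## 4 A control problem with two mirrored samples

From now on we use the standard coarse space, $N=2$ and $\zeta_1=\zeta_2=1/2$. Larger $N$ are obtained by splitting a sample into identical copies, since the vectors that agree on the copies form an invariant subspace. Our examples lie in the class
$$\mathcal K(\varepsilon)=\big\{\kappa\in W^{1,\infty}(\mathcal D):\ |\kappa-1|\le\varepsilon/2,\ |\nabla\kappa|\le\varepsilon/H\big\}.$$
Its elements satisfy $|\kappa(x)-\kappa(x')|\le\varepsilon\min\{1,|x-x'|/H\}$. Thus Assumption 1 holds with $\kappa_{\min}=1/2$ and $\kappa_{\max}=3/2$. For $\varepsilon=H^s$ their $C^{0,s}$ seminorm is at most one.

In this section $\mathcal D=(0,1)$, $L=1$, and $\mathcal T_0$ is uniform with $N_c=1/H\ge4$ cells. For $0<t\le\varepsilon/5$ we take
$$\kappa_{1,2}(x)=1\pm\frac{\pi t}{2}\cos\frac{\pi x}{H}\in\mathcal K(\varepsilon).$$
The averages over the fine cells are $1\pm t\,r$, where $r$ repeats the pattern $(1,-1,-1,1)$. The averages over the coarse cells equal one. We can therefore write $A_{1,2}=A^0\pm tA'$, with $A^0$ the discrete negative Laplacian, and the two samples have the same coarse operator.

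**Proposition 8 (Trace on an invariant subspace).** *$T$ has an invariant subspace $\mathbb Y$ of dimension ten such that, for every $\nu>0$,*
$$\operatorname{tr}T|_{\mathbb Y}=-\frac{3\big(1-(1-\theta)^n\big)}{\pi^2}\,\frac{t^2h^2}{h^4+9\nu}\,\big(1+O(t+h)\big)+O\Big(1+\frac{th}{\omega^2}\Big). \tag{12}$$
*In particular, $1+\rho(T)\gtrsim\mu^2$ for $t=c_0\varepsilon$ with a sufficiently small constant $c_0$.*

*Proof.* **The subspace.** Extend finite element functions to odd 2-periodic functions. The coefficients are even, and a shift by $\pm H$ exchanges them. Hence the operator that applies $v\mapsto v(\cdot+H)+v(\cdot-H)$ and exchanges the two samples commutes with $S$, $\widetilde S_1$ and $Q_0$. Let $\mathbb Y$ be its eigenspace for the eigenvalue $-2\cos\pi H$.

Let $\varphi_k$ and $\psi_k$ be the $L^2$-normalized fine and coarse interpolants of $\sin k\pi x$, and write $v^\pm=(v,-v)$. Then $\mathbb Y$ consists of the triples with
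$$y,p\in\operatorname{span}\{\varphi_1^\pm,\varphi_{2N_c-1}^\pm,\varphi_{N_c-1},\varphi_{N_c+1}\},\qquad u\in\operatorname{span}\{\varphi_{N_c-1},\varphi_{N_c+1}\}.$$
The space $\mathbb Y_0=\mathbb Y\cap\mathbb X_0$ is the orthogonal sum of two $S_0$-invariant blocks. The first consists of the triples of multiples of $\psi_{N_c-1}$. The second is spanned by $\mathbf b_1=(\psi_1^\pm,0,0)$ and $\mathbf b_2=(0,0,\psi_1^\pm)$. On the second block, with $\lambda=\|\psi_1'\|^2=\pi^2+O(h^2)$,
$$S_0=\begin{pmatrix}1&\lambda\\\lambda&0\end{pmatrix},\qquad S_0^{-1}=\begin{pmatrix}0&\lambda^{-1}\\\lambda^{-1}&-\lambda^{-2}\end{pmatrix}.$$
Write $G_1^n=I-\mathcal BS$, where $\mathcal B=\theta\sum_{i=0}^{n-1}G_1^i\widetilde S_1^{-1}$ is self-adjoint. Then
$$\operatorname{tr}T|_{\mathbb Y}=\operatorname{tr}G_1^n|_{\mathbb Y}-5+\operatorname{tr}\big(S_0^{-1}Q_0S\mathcal BS\big)\big|_{\mathbb Y_0}. \tag{13}$$

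**Scaling.** Let $\Sigma=\operatorname{diag}(1,\omega^{-2},h^2)$ and $g=h^2/\omega^2$. Then
$$\Sigma S\Sigma\,(y,u,p)=\big(y+h^2Ap,\ (1-16g^2)u-g\widehat{\mathbb E}p,\ h^2Ay-gu\big),$$
and $\Sigma\widetilde S_1\Sigma$ has the analogous form. Regard $t\in[0,1/5]$ and $g\in[-1/4,1/4]$ as free parameters. Both operators are polynomials in $(t,g)$ whose coefficients are bounded uniformly in $h$.

The inverse of $\Sigma\widetilde S_1\Sigma$ is uniformly bounded, because its nodal Schur complements for $u$ have the form $1-16g^2+bg^2$ with $b\simeq1$. For the same reason, $\Sigma S_0\Sigma$ has a uniformly bounded inverse on the first block of $\mathbb Y_0$. Since traces are invariant under similarity, (13) becomes
$$\operatorname{tr}T|_{\mathbb Y}=\frac2\lambda(\mathcal BS\mathbf b_1,S\mathbf b_2)-\frac1{\lambda^2}(\mathcal BS\mathbf b_2,S\mathbf b_2)+O(1). \tag{14}$$

**The smoother.** The operator $\Sigma^{-1}\mathcal B\Sigma^{-1}$ and its derivatives in $(t,g)$ up to order three are uniformly bounded. In particular, the $(1,3)$ block of $\mathcal B$ satisfies $\|\mathcal B_{13}\|\lesssim h^2$.

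The block $\mathcal B_{11}$ is not affected by the scaling. It is even in $g$, as the substitution $u\mapsto-u$ shows. It vanishes at $g=0$, because a right-hand side in the adjoint equation then changes only $p$. Taylor's formula in $g$ gives
$$\|\mathcal B_{11}\|\lesssim g^2,\qquad\big\|\mathcal B_{11}-\mathcal B_{11}|_{t=0}\big\|\lesssim tg^2.$$
For $t=0$ and $c=\cos k\pi h$, the operators $h^2A$, $h^2D_1$ and $M_1$ multiply $\varphi_k$ by
$$\frac{6(1-c)}{2+c},\qquad\frac6{2+c},\qquad\frac2{2+c}.$$
At $c=0$ the resulting $3\times3$ matrices of $S$ and $\widetilde S_1$ coincide. The matrix of $\mathcal B$ is then $(1-(1-\theta)^n)S^{-1}$, and the $(1,1)$ entry of $S^{-1}$ is $h^4/(h^4+9\nu)\simeq g^2$. For $k=N_c\pm1$ we have $c=O(h)$. The same Taylor argument, with $c$ in place of $t$, shows that the $(1,1)$ entry of $\mathcal B$ changes by $O(hg^2)$. Thus, for $v\in\operatorname{span}\{\varphi_{N_c\pm1}\}$,
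$$(\mathcal B_{11}v,v)=\big(1-(1-\theta)^n\big)\frac{h^4}{h^4+9\nu}\big(1+O(t+h)\big)\|v\|^2. \tag{15}$$

**The leading term.** We have $S\mathbf b_1=(\psi_1^\pm,0,q)$ and $S\mathbf b_2=(q,0,0)$, where
$$q=(A^0\psi_1)^\pm+tA'\psi_1.$$
The jumps of $\psi_1'$ are $O(h)$, so $\|A^0\psi_1\|\lesssim1$. The load $(A'\psi_1,\phi_i)$ equals $\pm2\psi_1'$ at the midpoint of a coarse cell and is $O(h)$ at a coarse node. The squared loads therefore sum to $2\lambda/h+O(h)$.

By invariance of $\mathbb Y$, $A'\psi_1$ lies in $\operatorname{span}\{\varphi_{N_c\pm1}\}$. On this space the mass matrix has eigenvalues $\frac{2h}3(1+O(h))$. Hence
$$\|A'\psi_1\|^2=3\lambda h^{-2}(1+O(h)),\qquad\|q\|\lesssim1+t/h.$$
It follows that
$$(\mathcal BS\mathbf b_1,S\mathbf b_2)=(\mathcal B_{11}\psi_1^\pm+\mathcal B_{13}q,\,q)=O(1+g^2t/h),$$
$$(\mathcal BS\mathbf b_2,S\mathbf b_2)=t^2(\mathcal B_{11}A'\psi_1,A'\psi_1)+O(1+g^2t/h).$$
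Since $g^2t/h\le th/\omega^2$, formulas (14) and (15) give (12).

If $c_0$ and $h$ are below a fixed constant, (12) yields $10\rho(T)\ge c\mu^2-C(1+\mu)$, and hence $1+\rho(T)\gtrsim\mu^2$. For larger $h$ this bound is trivial, because $\mu^2\le H^{-2}\lesssim1$. ∎

**Remark 2 (Damping and smoothing steps).** The leading coefficient in (12) is nonzero for every $\theta$ and increases with $n$. No fixed choice of these parameters removes the instability. For $\theta=1/2$, $n=4$, $t=0.1$, $h=2^{-7}$ and $\nu=10^{-10}$, the leading term is about $-38$.

## 5 A control problem with a modulated microstructure

We now attain the term $\varepsilon^2/\omega$, in any dimension $d\le3$. An oscillation of amplitude $\varepsilon$ changes the effective coefficient by order $\varepsilon^2$, and the Galerkin coarse operator misses this change. We switch such an oscillation on and off at the scale $\omega$, in one sample only.

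For a small constant $\delta$ we assume
$$H^2\le\delta\omega^3,\qquad\omega\le\delta\varepsilon^2. \tag{16}$$
The constants below do not depend on $\delta$. From (16) we obtain (7) and
$$H\le\delta\varepsilon\omega,\qquad\nu\simeq\omega^4,\qquad\tau\le3\delta,\qquad\chi\simeq\varepsilon^2/\omega\ge1/\delta. \tag{17}$$

**Lemma 9 (Construction of the samples).** *If (16) holds with $\delta$ small enough, there are $\kappa_1,\kappa_2\in\mathcal K(\varepsilon)$, independent of $L$ and with $K_1=K_2$, and functions $f_0,u_*\in V_h$ such that*
$$\|f_0\|\lesssim1,\qquad\nu\|u_*\|^2+\|Ku_*\|^2\lesssim\omega^2,$$
$$\|R_2f_0\|_{A_2}\gtrsim\varepsilon,\qquad\|R_1u_*\|_{A_1}+\|R_2(u_*-f_0)\|_{A_2}\lesssim\delta\varepsilon.$$

*Proof.* Fix $v_0\in C_c^\infty(\mathcal D)$ with $v_0(x)=x_1$ on a ball $\mathcal D_0$ whose closure lies in $\mathcal D$. Fix also a smooth $\Phi:\mathbb R\to\mathbb R$ with $\Phi(z+1)=\Phi(z)+1$ and $\Phi'=0$ on $[0,1/2]$. Set
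$$v(x)=v_0\big(\omega\Phi(x_1/\omega),\dots,\omega\Phi(x_d/\omega)\big).$$
For small $\delta$ we have $v\in C_c^\infty(\mathcal D)$, $\|v-v_0\|\lesssim\omega$ and $|v|_{H^2}\lesssim1/\omega$. Moreover, $\nabla v=0$ on $\mathcal O=\omega(\mathbb Z^d+[0,1/2]^d)$.

Since $H\le\delta\omega$, we can select at least $cH^{-d}$ pairwise disjoint closed elements of $\mathcal T_0$ inside $\mathcal O\cap\mathcal D_0$. Consider one of them, with barycentric coordinates $\lambda_a$ indexed by its vertices. The derivatives $\partial_1\lambda_a$ sum to zero, and one of them has modulus $\gtrsim1/H$. Hence there are vertices $a,b$ with $\partial_1\lambda_b-\partial_1\lambda_a\gtrsim1/H$.

The corner children $\{\lambda_a\ge1/2\}$ and $\{\lambda_b\ge1/2\}$ are translates of each other. On them, the hat function of $V_1$ at $(a+b)/2$ equals $2\lambda_b$ and $2\lambda_a$, respectively. Let $r$ be the element bubble of height one on the first child, and minus that bubble on the second. Do this in every selected element, and put $r=0$ elsewhere. Let $w\in V_1$ be $H$ times the sum of the corresponding hat functions. Then
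$$|r|\le1,\qquad|\nabla r|\lesssim1/H,\qquad\|\nabla w\|\lesssim1,\qquad\int_{\mathcal D}r\,\partial_1w\gtrsim1.$$
Take $\kappa_1=1$ and $\kappa_2=1+c_1\varepsilon r$, with a constant $c_1>0$ such that $\kappa_2\in\mathcal K(\varepsilon)$. Since $r$ has mean zero on every coarse element, $K_1=K_2$. Define
$$f_0=-Q_L\Delta v_0,\qquad u_*=-Q_L\Delta(v_0-v).$$
Then $\|f_0\|\lesssim1$ and $\|u_*\|\lesssim1/\omega$. The function $Ku_*$ is the coarse Ritz projection of $v_0-v$ for the Laplacian. The Aubin–Nitsche estimate gives $\|Ku_*\|\lesssim\omega+H^2/\omega\lesssim\omega$.

Since $\nabla v$ vanishes on the support of $r$, we have $\operatorname{div}(\kappa_2\nabla v)=\Delta v$. By (4), both $\|R_2(f_0-u_*)\|_{A_2}$ and $\|R_1u_*\|_{A_1}$ are $\lesssim H/\omega\le\delta\varepsilon$. Finally, $\|\nabla(Kf_0-v_0)\|\lesssim H$, so
$$a_2(R_2f_0,w)=\int_{\mathcal D}\nabla v_0\cdot\nabla w-a_2(Kf_0,w)=-c_1\varepsilon\int_{\mathcal D}r\,\partial_1w+O(H).$$
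As $H\le\delta\varepsilon$, this gives $\|R_2f_0\|_{A_2}\gtrsim\varepsilon$. ∎

**Proposition 10 (Divergence of the V-cycle).** *Let $L=1$ or $n_1=n_2$. If (16) holds with $\delta$ small enough, the samples of Lemma 9 satisfy $\rho(T)\gtrsim\varepsilon^2/\omega$.*

*Proof.* **The dominant part of $\widehat T$.** Under our hypothesis, $W=I-(I-\Pi)X|_F$ is self-adjoint on $F$. Since $|\nabla\kappa_j|\le1/H$, its spectrum lies in $[1-\rho_0,2]$ with $1-\rho_0\gtrsim1$.

Put $Y=(\nu+K^2)^{-1}$, and note that $K$ commutes with $\widehat{\mathbb E}$. In the notation of (8) and (11), the equation $\nu z_u=\widehat{\mathbb E}z_p$ gives
$$z_u=Y\widehat{\mathbb E}(\hat p-K\hat y),\qquad z_y=(I-K^2Y\widehat{\mathbb E})\hat y+KY\widehat{\mathbb E}\hat p,$$
where $\hat y=-W\xi+(I-\Pi)\varrho_y$ and $\hat p=-W\eta+(I-\Pi)\varrho_p$. Define operators from $V_h^2$ to $F$ by
$$U_1=RY^{1/2}\widehat{\mathbb E},\qquad U_2=R(I-K^2Y\widehat{\mathbb E})^{1/2},\qquad U_3=R(KY)^{1/2}\widehat{\mathbb E}.$$
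By (3),
$$Rz_u=U_1U_1^*\hat p-U_3U_3^*\hat y,\qquad Rz_y=U_2U_2^*\hat y+U_3U_3^*\hat p.$$
Lemma 2 gives $\|U_2\|\lesssim\varepsilon$, as well as
$$\|U_1\|^2\lesssim\sup_{z\ge0}\frac{\varepsilon^2z+H^2}{\nu+z^2}\lesssim\alpha^2,\qquad\|U_3\|^2\lesssim\sup_{z\ge0}\frac{\varepsilon^2z^2+H^2z}{\nu+z^2}\lesssim1.$$
Define
$$T_0(\xi,\eta)=(U_1U_1^*W\eta,\ -U_2U_2^*W\xi).$$
From (11), Lemma 5 and (17) we obtain
$$|\!|\!|T_0|\!|\!|\lesssim\chi,\qquad|\!|\!|\widehat T-T_0|\!|\!|\lesssim1+\tau\chi\lesssim\delta\chi. \tag{18}$$

**Singular values.** Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $\Gamma=U_1^*WU_2$. The vector $f=(-f_0,f_0)$ has $\widehat{\mathbb E}f=0$, so $U_2f=Rf$. Lemma 9 and (6) give
$$(\Gamma f,Y^{-1/2}u_*)=(WRf,Ru_*)_A\ge\tfrac12(1-\rho_0)\|R_2f_0\|_{A_2}^2-C\delta\varepsilon^2\gtrsim\varepsilon^2.$$
Since $\|Y^{-1/2}u_*\|\lesssim\omega$, we conclude that $\sigma_1\gtrsim\chi$.

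The $k$-th largest eigenvalue of $K$ is $O(k^{-2/d})$, because Galerkin eigenvalues dominate those of the Dirichlet Laplacian. By (5) and the min–max principle,
$$\sigma_k\lesssim\alpha(\varepsilon k^{-1/d}+H)\lesssim\chi(k^{-1/d}+\delta).$$
For small $\delta$, only $O(1)$ of the $\sigma_k$ exceed $\sigma_1/2$. There is thus a radius $r_0\in[\sigma_1^2/2,\sigma_1^2)$ whose distance from every $\sigma_k^2$ is $\gtrsim\chi^2$.

**Perturbation.** The operator $T_0^2$ is block diagonal, with blocks $-U_iZ_i$, where
$$Z_1=U_1^*WU_2U_2^*W,\qquad Z_2=U_2^*WU_1U_1^*W.$$
We have $Z_1U_1=\Gamma\Gamma^*$, $Z_2U_2=\Gamma^*\Gamma$ and $\|U_i\|\|Z_i\|\lesssim\chi^2$. In particular, $-\sigma_1^2$ is an eigenvalue of $T_0^2$. The identity
$$(z+U_iZ_i)^{-1}=z^{-1}\big(I-U_i(z+Z_iU_i)^{-1}Z_i\big)$$
shows that $|\!|\!|(z-T_0^2)^{-1}|\!|\!|\lesssim\chi^{-2}$ on the circle $|z|=r_0$.

By (18), $|\!|\!|\widehat T^2-T_0^2|\!|\!|\lesssim\delta\chi^2$. For small $\delta$, no operator on the segment from $T_0^2$ to $\widehat T^2$ has an eigenvalue on this circle. Hence $\widehat T^2$, like $T_0^2$, has an eigenvalue outside it. Lemma 3 gives $\rho(T)\ge\sqrt{r_0}\gtrsim\chi$. ∎

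**Remark 3 (Mesh refinement does not help).** The samples do not depend on $L$, so the finest mesh may resolve them arbitrarily well. Moreover, fix any $\varepsilon\in(0,1]$ and then $\nu=c\varepsilon^8$ with $c$ small. Condition (16) holds for all sufficiently small $H$. For this fixed $\nu$, every sufficiently fine coarsest mesh admits two samples with $|\kappa_j-1|\le\varepsilon/2$ for which the V-cycle diverges.

## 6 The critical regularization parameter

Together, the two examples show that the growth in Theorem 6 cannot be improved.

**Theorem 11 (Worst-case two-level spectral radius).** *Let $\mathcal D=(0,1)$ and $L=1$, with a uniform coarse mesh of size $H\le1/4$. For all $\nu>0$ and $\varepsilon\in[H,1]$,*
$$1+\sup_{\kappa_1,\kappa_2\in\mathcal K(\varepsilon)}\rho(T)\ \simeq\ 1+\frac{\varepsilon^2}{(\nu+H^4)^{1/4}}+\frac{\varepsilon^2H^2}{\nu+H^4}.$$

*Proof.* The upper bound follows from Theorem 6. Fix $\delta$ as in Proposition 10. If (16) holds, then $\Lambda\simeq\varepsilon^2/\omega$ and Proposition 10 gives the lower bound. If (16) fails, then $\varepsilon^2/\omega\le\delta^{-1}\max\{1,\mu^2\}$. In that case $1+\Lambda\simeq1+\mu^2$, and Proposition 8 applies. ∎

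**Corollary 12 (Hölder continuous samples).** *Let $s\in[0,1]$, $\nu_*=H^{\min\{8s,2+2s\}}$ and $\beta\ge1$.*

1. *Suppose that $\kappa_{\min}\le\kappa_j\le\kappa_{\max}$ and $|\kappa_j(x)-\kappa_j(x')|\le\kappa_{\max}|x-x'|^s$. If $\nu\ge\beta\nu_*$, then $\rho(T)\le\rho_0+C\beta^{-1/8}$ for all $N$ and $L$.*
2. *Let $s<1$, and in the setting of Theorem 11 let $H$ be so small that $H^4\le\nu_*/\beta$. For every $\nu\le\nu_*/\beta$ there are two samples, with values in $[1/2,3/2]$ and $C^{0,s}$ seminorm at most one, such that $1+\rho(T)\gtrsim\beta^{1/4}$.*
3. *Let $s<1/3$ and $d\le3$, and let $L=1$ or $n_1=n_2$. For large $\beta$, sufficiently small $H$ and $\nu=\nu_*/\beta$, there are two such samples with $\rho(T)\gtrsim\beta^{1/4}$.*

*Proof.* Take $\varepsilon=H^s$, so that
$$\Lambda=\Big(\frac{H^{8s}}{\omega^4}\Big)^{1/4}+\frac{H^{2+2s}}{\omega^4}.$$
In the first case, $\nu\ge H^4$ and $\Lambda\le2\beta^{-1/4}$, and Theorem 6 applies. In the second, $\omega^4\le2\nu_*/\beta$ gives $\Lambda\gtrsim\beta^{1/4}$, and Theorem 11 applies. In the third, $\omega\simeq\beta^{-1/4}H^{2s}$ for small $H$. The second inequality of (16) then holds for large $\beta$, and the first holds for small $H$ because $6s<2$. Proposition 10 gives the claim. ∎

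## 7 Conclusion

With two or more samples, the robustness of collective multigrid in $\nu$ depends on the smoothness of the coefficients. For $C^{0,s}$ samples, the condition $\nu\gg H^{\min\{8s,2+2s\}}$ is sufficient, and for $s<1$ it cannot be relaxed in general. Coarse spaces adapted to the samples lower the two-level requirement to $\nu\gg H^4$ for all uniformly elliptic bounded coefficients.

Two questions remain open. We proved the exponent $2+2s$ sharp only in one dimension. Also, our lower bounds are worst-case, and typical samples of a given random field may allow smaller values of $\nu$.

## References

[1] G. Ciaramella, F. Nobile, T. Vanzan, A multigrid solver for PDE-constrained optimization with uncertain inputs, arXiv:2302.13680.

[2] F. Nobile, T. Vanzan, Preconditioners for robust optimal control problems under uncertainty, arXiv:2110.07362.

[3] E. Rosseel, G. N. Wells, Optimal control with stochastic PDE constraints and uncertain controls, arXiv:1107.3944.

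[4] J. Schöberl, R. Simon, W. Zulehner, A robust multigrid method for elliptic optimal control problems, SIAM J. Numer. Anal. 49 (2011).

[5] S. Takacs, W. Zulehner, Convergence analysis of multigrid methods with collective point smoothers for optimal control problems, Comput. Vis. Sci. 14 (2011), 131–141.

[6] Y. He, J. Liu, Smoothing analysis of two robust multigrid methods for elliptic optimal control problems, arXiv:2203.13066.

[7] M. Engel, M. Griebel, A multigrid method for constrained optimal control problems, J. Comput. Appl. Math. 235 (2011).

[8] A. Drăgănescu, T. F. Dupont, Optimal order multilevel preconditioners for regularized ill-posed problems, Math. Comp. 77 (2008).

[9] A. T. Barker, A. Drăgănescu, Algebraic multigrid preconditioning of the Hessian in PDE-constrained optimization, arXiv:2001.11533.

[10] J. H. Bramble, D. Y. Kwak, J. E. Pasciak, Uniform convergence of multigrid V-cycle iterations for indefinite and nonsymmetric problems, SIAM J. Numer. Anal. 31 (1994).

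[11] A. Borzì, K. Kunisch, D. Y. Kwak, Accuracy and convergence properties of the finite difference multigrid solution of an optimal control optimality system, SIAM J. Control Optim. 41 (2003), 1477–1497.

[12] D. Braess, P. Peisker, On the numerical solution of the biharmonic equation and the role of squaring matrices for preconditioning, IMA J. Numer. Anal. 6 (1986).

[13] J. Xu, Iterative methods by space decomposition and subspace correction, SIAM Rev. 34 (1992).

[14] J. H. Bramble, J. E. Pasciak, New estimates for multilevel algorithms including the V-cycle, Math. Comp. 60 (1993).

[15] A. Målqvist, D. Peterseim, Localization of elliptic multiscale problems, Math. Comp. 83 (2014).

[16] H. Owhadi, Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games, SIAM Rev. 59 (2017).
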